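# One-Shot Model Averaging with Two Local Steps: Learning Every Bounded-Size Deep ReLU Network from Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model averaging lets parallel workers take several SGD steps between synchronizations. Its convergence theory mostly asks when it keeps up with parallel mini-batch SGD, which averages gradients at every step. This paper asks what it can learn. Suppose that the inputs are standard Gaussian in $\mathbb R^d$ and that the labels come from a ReLU network of any depth, with bounded size and weights, plus independent sub-Gaussian noise. Fix $\iota\in(0,1/2]$. Let $d^{3+\iota}$ workers take two SGD steps on the first layer of a two-layer network of paired ReLU units, using the squared loss and strong weight decay, and average their models once. We prove that a least-squares fit of the output layer then has vanishing excess risk as $d\to\infty$, at a rate that is not explicit. The hyperparameters do not depend on the target, and no non-degeneracy condition is needed. The guarantee survives adversarial rounding at an inverse-polynomial precision. Under the same rounding, for every $k$, some such target defeats $d^k$ rounds of averaged squared-loss gradients on any model with at most $d^k$ parameters. The key is a structural theorem: for every ReLU network $g$ and almost every $\lambda$, the single matrix $\mathbb E[e^{\lambda g(x)}(xx^\top-I)]$ reveals all directions on which $g$ depends.

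## 1 Introduction

Suppose that $N$ workers draw samples $(x,y)$ from a common distribution and jointly train a neural network $h$ to minimize the excess risk

$$\mathcal R(h)=\mathbb E\big[(h(x)-g^\star(x))^2\big],\qquad g^\star(x)=\mathbb E[y\mid x].\tag{1}$$

This paper treats the case in which $x$ is Gaussian and $g^\star$ is itself a deep ReLU network.

In **parallel mini-batch SGD** (Dekel et al. 2012), the workers average their gradients at every step. In **model averaging**, also called local SGD or parallel restarted SGD, each worker takes $I$ steps alone before the models are averaged. The case of a single synchronization is **one-shot averaging** (Zinkevich et al. 2010). Following the strongly convex analysis of Stich (2019), Yu, Yang and Zhu (2019) proved that model averaging finds stationary points of smooth non-convex losses at the mini-batch rate with fewer communication rounds. Their aim was to explain its success in deep learning. Later work sharpened the comparison between the two methods (Woodworth et al. 2020; Patel et al. 2026).

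Stationarity says little about whether a network has been learned. Moreover, these analyses count the deviation of the local models from their average as an error. That deviation has a systematic effect, studied as iterate bias by Glasgow, Yuan and Ma (2022) and as a drift along manifolds of minimizers by Gu et al. (2023). Existing guarantees for neural networks include the overparameterized regime (Deng, Kamani and Mahdavi 2021) and linear representations shared by heterogeneous workers (Collins et al. 2022).

For gradient averaging there is a known obstacle. The squared-loss gradient is affine in the label, so its average is a **correlational statistical query**. Such queries cannot learn ReLU networks with a cost whose exponent in $d$ is independent of the network size, even with one hidden layer (Goel et al. 2020; Diakonikolas et al. 2020). Chen, Klivans and Meka (2021) avoided the obstacle for bias-free networks with **filtered PCA**. Damian, Lee and Bruna (2025) covered networks with biases by another spectral method. Both algorithms are sequential: they find some relevant directions, condition on them, and search again. Neither trains a neural network.

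Gradient methods can go beyond correlational queries by reusing samples (Dandi et al. 2024; Lee et al. 2024; Tsiolis, Mousavi-Hosseini and Erdogdu 2025) or by changing the loss (Zhang et al. 2025). These results treat single-index targets, recover only some directions, or assume that the target is non-degenerate. To our knowledge, no gradient training procedure on a standard architecture was known to learn all ReLU networks in fixed polynomial time.

This paper shows that model averaging does so, with the shortest nontrivial interval $I=2$.

- **Theorem 1** shows that sequential conditioning is never needed for ReLU networks. One exponentially weighted second-moment matrix exposes the whole relevant subspace. Label-weighted second moments are classical (Cook and Weisberg 1991; Li 1992). What is new is that no ReLU network can hide a direction from them.
- **Theorem 2** shows that two local steps and one averaging apply this matrix to the initial weights. After a least-squares fit of the output layer, every network of bounded size and weights is learned from $O(d^{3+\iota})$ samples.
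- **Theorems 3 and 4** give the separation from gradient averaging under adversarial rounding, and an extension to boundedly many groups of workers with different targets.

## 2 One-Shot Model Averaging and Its Performance Analysis

The following assumption, with fixed constants $S$ and $B$, is used throughout.

**Assumption 1.**

1. **Inputs:** All workers draw independent samples from one distribution, with $x\sim\mathcal N(0,I_d)$.
2. **Labels:** $y=g^\star(x)+\zeta$, where $g^\star$ is a feed-forward network with at most $S$ hidden neurons. Each hidden neuron applies the ReLU to an affine function of $x$ and of earlier neurons. The output is another such affine function. Each coefficient vector, including its bias, has norm at most $B$.
3. **Noise:** $\zeta$ is independent of $x$, and $\mathbb Ee^{t\zeta}\le e^{B^2t^2/2}$ for all real $t$.

Put $r=S+1$. Choose $\Theta\in\mathbb R^{d\times r}$ with orthonormal columns whose span contains all input weight vectors, and write $z=\Theta^\top x$. Then $g^\star(x)=g(z)$, where $g$ is a network on $\mathbb R^r$ with the same bounds. Both $|g(0)|$ and the Lipschitz constant of $g$ are bounded in terms of $S$ and $B$.

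The trained model is a two-layer network of paired ReLU units (Shang et al. 2016):

$$h(x)=a_0+\sum_{j=1}^m\big[a_j^+(w_j\cdot x-b)_++a_j^-(-w_j\cdot x-b)_+\big].$$

We write $\varphi$ for the standard normal density.

---

**Algorithm 1: One-Shot Averaging with Two Local Steps**

1. **Input:** $d$ and $\iota\in(0,1/2]$. Set $N=\lceil d^{3+\iota}\rceil$, $m=\lceil d^{1+\iota}\rceil$ and $c=\sqrt{\log d}$. Draw $\lambda$ uniformly from $[2,3]$ and set
$$\kappa=\frac{2\varphi(\sqrt{\lambda c})}{\sqrt d},\qquad \gamma=\frac{d^6}{\sqrt{dc^3}},\qquad \mu=\frac{1+\kappa}{\gamma},\qquad \rho=\frac{\kappa}{d\sqrt c}.$$
2. **Initialize:** Independently draw $u_j$ uniformly from the unit sphere and $s_j$ uniformly from $[0,1]$. All workers start from $w_j=u_j$, $a_j^\pm=d^{-6}s_j$, $a_0=-c$ and $b=1$.
3. Each worker takes two SGD steps on $(w_1,\dots,w_m)$ with learning rate $\gamma$. Each step uses one fresh sample and the loss $\frac12(h(x)-y)^2+\frac\mu2\sum_j\|w_j\|^2$.
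4. Average the $N$ local models to obtain $\bar w_1,\dots,\bar w_m$.
5. **Output layer:** Set $b=\rho$. Let $\Phi(x)$ list the constant $1$ and the features $(\pm\bar w_j\cdot x-\rho)_+/(\rho+\|\bar w_j\|)$. Each worker draws one more sample, and the server averages $\Phi\Phi^\top$ and $y\Phi$. Return $\hat h=\hat a\cdot\Phi$, where $\hat a$ minimizes the empirical squared loss over $\|a\|\le\log d$.

---

Steps 3 and 4 form one epoch of parallel restarted SGD. Layer-wise training with a weight decay that nearly erases the initial weights is taken from Damian, Lee and Soltanolkotabi (2022). Note that $\rho=d^{-3/2-o(1)}$.

The idea is as follows. After the first step, the length of a local weight vector is roughly proportional to $c+y$. The probability that this neuron fires on the second sample is then a Gaussian tail, roughly proportional to $e^{\lambda y}$. Averaging therefore multiplies $u_j$ by a combination of $I$ and $\mathbb E[e^{\lambda y}xx^\top]$. We first show that this matrix contains all the needed information.

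### 2.1 One Matrix Reveals Every Relevant Direction

Let $P$ be a nonempty convex polyhedron in some $\mathbb R^n$, and let $\ell$ be an affine function. Define the entire function

$$F_{P,\ell}(\lambda)=\int_P e^{\lambda\ell(z)-\|z\|^2/2}\,d\mathrm{vol}_{\dim P}(z).$$

Let $\mathcal V$ be the real linear span of all these functions. It is closed under multiplication, because a product of two such integrals is an integral over a Cartesian product of polyhedra.

The proof of the next lemma adapts Liouville's argument that the error function is not elementary. Deneufchâtel et al. (2011) use similar reasoning for hyperlogarithms.

**Lemma 1.** *If $V_0,\dots,V_k\in\mathcal V$ and $\sum_i\lambda^iV_i(\lambda)\equiv0$, then every $V_i\equiv0$.*

*Proof.* Fix $P$ and $\ell$. Let $z_P$ be the point of the affine hull of $P$ nearest to the origin, and let $a$ be the gradient of $\ell$ along this hull. The divergence theorem gives

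$$\int_P(z-z_P)\,e^{\lambda\ell-\|z\|^2/2}=\lambda aF_{P,\ell}-\sum_Qn_QF_{Q,\ell},\tag{2}$$

where $Q$ runs over the facets of $P$ and $n_Q$ is the outer unit normal within the hull. Since $\ell(z)=\ell(z_P)+a\cdot(z-z_P)$ on $P$, we get

$$F_{P,\ell}'=\big(\ell(z_P)+\lambda\|a\|^2\big)F_{P,\ell}-\sum_Q(a\cdot n_Q)F_{Q,\ell}.\tag{3}$$

Call $\|a\|^2$ the weight of $(P,\ell)$. The weight of $(Q,\ell)$ is $\|a\|^2-(a\cdot n_Q)^2$. Thus every facet with a nonzero coefficient in (3) has strictly smaller weight.

Take a finite family of such integrals that is closed under passing to facets and whose span contains all $V_i$. Sort it by nondecreasing weight, and discard each member that is a real linear combination of its predecessors. The remaining functions $F_1,F_2,\dots$ are linearly independent over $\mathbb R$. They have weights $\omega_1\le\omega_2\le\cdots$ and satisfy

$$F_i'=(b_i+\omega_i\lambda)F_i+\sum_jc_{ij}F_j,\qquad c_{ij}=0\text{ unless }\omega_j<\omega_i,$$

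with constants $b_i$ and $c_{ij}$.

We claim that they are also independent over the field of rational functions. Otherwise, take the least $n$ such that $F_n=\sum_{j<n}q_jF_j$ with rational $q_j$. Differentiating and comparing coefficients gives, for each $j<n$,

$$q_j'+\big(b_j-b_n+(\omega_j-\omega_n)\lambda\big)q_j=c_{nj}-\sum_{j<i<n}c_{ij}q_i.\tag{4}$$

We show by downward induction on $j$ that $q_j$ is constant.

- If $\omega_j=\omega_n$, the right side of (4) is zero. Then $q_j$ is a multiple of $e^{(b_n-b_j)\lambda}$. Being rational, it is constant.
- If $\omega_j<\omega_n$, the right side is constant by induction. A complex pole of $q_j$ would give $q_j'$ a pole of higher order that nothing cancels, so $q_j$ is a polynomial. If it were nonzero, the left side would have degree $\deg q_j+1\ge1$. Hence $q_j=0$.

This contradicts independence over $\mathbb R$ and proves the claim. Expanding each $V_i$ in the $F_j$ now proves the lemma. ∎

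**Theorem 1.** *Let $g:\mathbb R^r\to\mathbb R$ be continuous and piecewise affine, with finitely many polyhedral pieces. Let $U_g$ be the span of the gradients of its pieces. For $z\sim\mathcal N(0,I_r)$, put*

$$M_g(\lambda)=\mathbb E\big[e^{\lambda g(z)}(zz^\top-I)\big].$$

*Then $M_g(\lambda)$ has range exactly $U_g$ for all but finitely many $\lambda$ in each bounded interval.*

*Proof.* Let $g$ equal $\ell_P$, with gradient $a_P$, on each full-dimensional piece $P$. Gaussian integration by parts and (2) give

$$M_g(\lambda)=\lambda\,\mathbb E\big[e^{\lambda g}\,\nabla g\,z^\top\big]=(2\pi)^{-r/2}\lambda\big(\lambda A(\lambda)+D(\lambda)\big),\tag{5}$$

where

$$A=\sum_Pa_Pa_P^\top F_{P,\ell_P},\qquad D=-\sum_P\sum_Qa_Pn_Q^\top F_{Q,\ell_P}.$$

So the range of $M_g$ lies in $U_g$. Let $k=\dim U_g$, and assume $k\ge1$, since otherwise we are done. Compress all three matrices to $U_g$ in an orthonormal basis. The entries of $A$ and $D$ lie in $\mathcal V$, and $A(\lambda)$ is positive definite for real $\lambda$. Hence

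$$\det(\lambda A+D)=\sum_{i=0}^k\lambda^iV_i,\qquad V_i\in\mathcal V,\qquad V_k=\det A>0.$$

By Lemma 1, this entire function is not identically zero. It therefore has finitely many zeros in each bounded interval. ∎

**Remark 1.** No fixed $\lambda>0$ works for all networks. For $g(z)=z+t|z|$, the scalar $M_g(\lambda)$ is positive at $t=0$ and negative for very negative $t$, so it vanishes in between. This is why Algorithm 1 draws $\lambda$ at random. The piecewise affine structure also matters. There are smooth non-constant $g$ with $M_g\equiv0$, namely those of generative exponent above two (Damian et al. 2024).

### 2.2 What Two Local Steps Compute

From now on $d$ is large. Constants $C$ and terms $o(1)$ depend only on $S$, $B$, $\iota$ and the constant $K$ below. In particular, they are uniform over targets and over $\lambda\in[2,3]$.

Put $\sigma(t)=(|t|-1)_+$, $R=c+y$ and $\eta_j=s_j/\sqrt{dc^3}$. A local step reads

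$$w_j\leftarrow-\kappa w_j+\eta_j\big(R-h_0(x)\big)\sigma'(w_j\cdot x)\,x,\qquad h_0(x)=d^{-6}\sum_is_i\sigma(w_i\cdot x).\tag{6}$$

We first drop the small term $h_0$, which decouples the neurons, and restore it in the proof of Theorem 2. Define

$$G(w)=\mathbb E[R\,\sigma'(w\cdot x)\,x],\qquad \Gamma(t)=2\varphi(1/t)/t.$$

Without $h_0$, a neuron with initial data $(u,s)$ and $\eta=s/\sqrt{dc^3}$ has the following mean after two steps:

$$\Psi(u,s)=\kappa^2u-\kappa\eta\,G(u)+\eta\,\mathbb E\,G\big(-\kappa u+\eta R\,\sigma'(u\cdot x)\,x\big).\tag{7}$$

Negating the orthogonal complement of $\mathrm{span}(\Theta,u)$ preserves the data distribution. Hence $\Psi(u,s)\in\mathrm{span}(\Theta,u)$.

**Lemma 2.** *The map $G$ is odd and continuously differentiable. Let $H$ be its Jacobian, and let $t=\|w\|>0$.*

1. *We have $G(w)=\Gamma(t)[(c+\beta)w+\Theta\beta']$. Here $\beta\in\mathbb R$ and $\beta'\in\mathbb R^r$ depend on $w$ only through $(t,\Theta^\top w)$, with $|\beta|\le C(1+1/t)$ and $\|\beta'\|\le C\|\Theta^\top w\|$.*
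2. *We have $\|G(w)\|\le Cc$ and $\|H(w)\|\le Cc\min\{1,t\}$. For every unit vector $u$,*
$$\|\Theta^\top H(w)u\|\le Cct\big(\|\Theta^\top u\|+|u\cdot w|\big).$$

*Proof.* Oddness follows from that of $\sigma'$. Let $\mathbb E_\pm$ denote expectation given $w\cdot x=\pm1$. Under this conditioning, $x=\pm w/t^2+x'$ with $x'\sim\mathcal N(0,I-ww^\top/t^2)$. The density of $w\cdot x$ at $\pm1$ is $\Gamma(t)/2$. Gaussian integration by parts gives

$$G(w)=\tfrac12\Gamma(t)(\mathbb E_+R+\mathbb E_-R)\,w+\Theta\,\mathbb E[\sigma'(w\cdot x)\nabla g(z)].$$

This defines $\beta$ and $\beta'$. The bound on $\beta$ follows from $|g(z)|\le C(1+\|z\|)$.

For $\beta'$, put $q=\Theta^\top w/t$ and $\xi=w\cdot x/t$. The conditional mean $\mathbb E[\sigma'(w\cdot x)\mid z]$ has the sign of $q\cdot z$. Therefore

$$\|\mathbb E[\sigma'(w\cdot x)\nabla g]\|\le C\,\mathbb E[\sigma'(w\cdot x)\,\mathrm{sign}(q\cdot z)]=2C\,\mathbb E\big[\mathbf 1_{\xi>1/t}\,\mathbb E[\mathrm{sign}(q\cdot z)\mid\xi]\big].$$

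If $\|q\|\le1/2$, the inner expectation is at most $C\|q\|\xi$, and $\mathbb E[\xi\mathbf 1_{\xi>1/t}]=\varphi(1/t)$. If $\|q\|>1/2$, we use $\mathbb P(\xi>1/t)\le C\varphi(1/t)$. In both cases the bound is $C\|q\|\varphi(1/t)\le C\Gamma(t)\|\Theta^\top w\|$. This proves part 1.

Cauchy–Schwarz gives $\|G(w)\|\le(\mathbb ER^2)^{1/2}\le Cc$. Differentiating the two half-space integrals in $G$ gives

$$H(w)=\tfrac12\Gamma(t)\big(\mathbb E_+[Rxx^\top]+\mathbb E_-[Rxx^\top]\big),$$

and $\|\mathbb E_\pm[Rxx^\top]\|\le Cc(1+1/t)^3$. Integration by parts in $x'$ also gives

$$\mathbb E_\pm[Rz\,(u\cdot x)]=\pm\frac{u\cdot w}{t^2}\,\mathbb E_\pm[Rz]+\mathbb E_\pm[RI+z\nabla g^\top]\,\Theta^\top\Big(u-\frac{u\cdot w}{t^2}w\Big).$$

The norm of this vector is at most $Cc(1+1/t)^4(\|\Theta^\top u\|+|u\cdot w|)$. Part 2 follows because $\Gamma(t)(1+1/t)^4\le C\min\{1,t\}$. These bounds and part 1 also show that $G$ is $C^1$ at the origin, with $H(0)=0$. ∎

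A random unit vector has overlap of order $d^{-1/2}$ with $\Theta$. We therefore measure errors in the norm

$$\|w\|_\Theta=\|w\|+\sqrt d\,\|\Theta^\top w\|.$$

**Lemma 3.** *Fix $K\ge1$. Let $u$ be a unit vector with $\sqrt d\|\Theta^\top u\|\le K$, and let $s=(\lambda-2\tau/c)^{-1/2}$ with $|\tau|\le K$. Then*

$$\Big\|\frac{\Psi(u,s)}{\sqrt d\,\rho}-\frac{\Gamma(1)}{\sqrt\lambda}\Big(e^\tau\,\mathbb E[e^{\lambda y}xx^\top]-I\Big)u\Big\|_\Theta=o(1).$$

*Proof.* Write $\chi=\sigma'(u\cdot x)\in\{0,\pm1\}$ and $v=\eta Rx$. Since $\eta c\kappa=s\sqrt d\rho$, equation (7) becomes

$$\frac{\Psi}{s\sqrt d\rho}=\frac{\kappa}{\eta c}u-\frac{G(u)}c+\frac{\mathbb E\,G(\chi v-\kappa u)}{c\kappa}.\tag{8}$$

Here $s=\lambda^{-1/2}+o(1)$ and $\kappa/(\eta c)=o(1)$. Lemma 2(1) gives $\|G(u)/c-\Gamma(1)u\|_\Theta\le C/c$. We treat the last term of (8) in three steps.

*Step 1: removing $\kappa u$.* Let $w=\chi v-\vartheta\kappa u$ with $\vartheta\in[0,1]$. Then $\mathbb E\|w\|^2\le C/c$ and $d\,\mathbb E(u\cdot w)^2\le C$. By Lemma 2(2) and Cauchy–Schwarz,

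$$\mathbb E\|H(w)u\|_\Theta\le Cc\,\mathbb E\big[\|w\|(1+\sqrt d\,|u\cdot w|)\big]\le C\sqrt c.$$

Integrating over $\vartheta$ and using $G(\chi v)=\chi G(v)$, we obtain

$$\big\|\mathbb E\,G(\chi v-\kappa u)-\mathbb E[\chi G(v)]\big\|_\Theta\le C\kappa\sqrt c=o(c\kappa).\tag{9}$$

*Step 2: the exponential weight.* Put $\lambda'=s^{-2}$ and $Y=|R|\|x\|/(c\sqrt d)$, so that $\|v\|^{-2}=\lambda'c/Y^2$. Lemma 2(1) gives

$$\frac{G(v)}{c\kappa}=W\Big[\Big(1+\frac\beta c\Big)x+\frac{\Theta\beta''}c\Big],\qquad W=\mathrm{sign}(R)\frac{\sqrt d}{\|x\|}\exp\Big(\tau+\frac{\lambda'c}2(1-Y^{-2})\Big),$$

where $|\beta|\le C(1+\sqrt c/Y)$ and $\|\beta''\|\le C\|z\|$. When $R=0$, the right side is read as zero.

Let $\mathcal E$ be the event $\big|\|x\|/\sqrt d-1\big|\le c^{-2}$. Three estimates hold on $\mathcal E$.

- Since $1-Y^{-2}\le2(Y-1)$ and $c(Y-1)\le2|y|+1$, we have $|W|\le Ce^{C|y|}$.
- We have $|W\beta|/c\le Cc^{-1/2}e^{C|y|}$. For $Y\ge1/2$ this follows from the first estimate. For $Y<1/2$, the inequality $1-Y^{-2}\le-\frac34Y^{-2}$ shows that $|W|/Y\le C$.
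- If $|y|\le c^{1/4}$, then $c(Y-1)=y+O(1/c)$ and $c(Y-1)^2=O(c^{-1/2})$. Hence $W=e^{\tau+\lambda y}(1+o(1))$.

For $|y|>c^{1/4}$ we use $e^{C|y|}\le o(1)e^{(C+1)|y|}$. Together these estimates give

$$\mathbf 1_{\mathcal E}\Big(\frac{G(v)}{c\kappa}-e^{\tau+\lambda y}x\Big)=E_1x+\Theta E_2,\qquad |E_1|+\|E_2\|\le o(1)(1+\|z\|)e^{C|y|},\tag{10}$$

where $E_1$ and $E_2$ are functions of $(z,\zeta,\|x\|)$. The complement of $\mathcal E$ has probability at most $2e^{-d/(Cc^4)}$. Since $\|G\|\le Cc$, it contributes only $o(1)$ in $\|\cdot\|_\Theta$ to the expectation of $\chi\,(G(v)/(c\kappa)-e^{\tau+\lambda y}x)$.

*Step 3: integrating the gate.* Write $u=\Theta p+\nu u_\perp$, where $u_\perp$ is a unit vector orthogonal to $\Theta$ and $\nu=(1-\|p\|^2)^{1/2}$. Put $\xi=u_\perp\cdot x$, so that $\chi=\sigma'(p\cdot z+\nu\xi)$. By symmetry, the expectations below lie in $\mathrm{span}(\Theta,u_\perp)$.

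Consider first the error term $\mathbb E[\chi(E_1x+\Theta E_2)]$. Its $u_\perp$-component is $o(1)$ by (10). The reflection $\xi\mapsto-\xi$ fixes $E_1z+E_2$, and $\sigma'$ is odd. So its $\Theta$-component equals

$$\tfrac12\,\mathbb E\big[\big(\sigma'(\nu\xi+p\cdot z)-\sigma'(\nu\xi-p\cdot z)\big)(E_1z+E_2)\big].$$

Given $(z,\zeta)$, the difference of the two gates has expected absolute value at most $C|p\cdot z|$. By (10), this component has norm $o(1)\|p\|$. Thus the error term is $o(1)$ in $\|\cdot\|_\Theta$.

For the main term, let $\psi(a)=\mathbb E\,\sigma'(a+\nu\xi)$. Then $\psi(0)=0$, $\psi'(0)=\Gamma(\nu)=\Gamma(1)+o(1)$ and $|\psi''|\le C$. The two components of $\mathbb E[\chi e^{\lambda y}x]$ are

$$\mathbb E[e^{\lambda y}z\,\psi(p\cdot z)]=\Gamma(\nu)\,\mathbb E[e^{\lambda y}zz^\top]p+O(\|p\|^2),$$

$$\nu\,\mathbb E[e^{\lambda y}\psi'(p\cdot z)]=\nu\,\Gamma(\nu)\,\mathbb Ee^{\lambda y}+O(\|p\|).$$

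Hence $\|\mathbb E[\chi e^{\lambda y}x]-\Gamma(1)\mathbb E[e^{\lambda y}xx^\top]u\|_\Theta=o(1)$. Combining this with (8)–(10) proves the lemma. ∎

The part of $\Psi$ along $u$ is usually much larger than the informative part. The next lemma shows that it cancels for some values of the random output weight.

**Lemma 4.** *Define*

$$T_g=\frac{\Gamma(1)}{\sqrt\lambda}\cdot\frac{M_g(\lambda)}{\mathbb Ee^{\lambda g(z)}}.$$

*Fix $K$. For every unit vector $u$ with $\sqrt d\|\Theta^\top u\|\le K$, there is an interval of values $s\in[0,1]$, of length $d^{-1-\iota/2}$, on which*

$$\big\|\Psi(u,s)/\rho-\Theta\,T_g\,\sqrt d\,\Theta^\top u\big\|=o(1).$$

*Proof.* Let $Z=\mathbb Ee^{\lambda y}$, which lies in $[1/C,C]$. Enlarge $K$ so that $|\log Z|\le K-1$. Independence of the noise gives

$$\mathbb E[e^{\lambda y}xx^\top]=Z\Big(I+\Theta\frac{M_g(\lambda)}{\mathbb Ee^{\lambda g}}\Theta^\top\Big).$$

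By Lemma 3,

$$\frac{u_\perp\cdot\Psi}{\sqrt d\rho}=\frac{\Gamma(1)}{\sqrt\lambda}(e^\tau Z-1)\nu+o(1).$$

The left side is continuous in $\tau$ and changes sign on $[-K,K]$. It therefore vanishes at some $\tau_*$, and $e^{\tau_*}Z=1+o(1)$. Let $s_*=\lambda^{-1/2}+o(1)$ be the corresponding value of $s$. Then $\Psi(u,s_*)$ lies in the span of $\Theta$, and the second term of the norm in Lemma 3 gives the claim at $s_*$.

By (7) and Lemma 2(2),

$$\|\partial_\eta\Psi\|\le Cc+Cc\,\eta\,\mathbb E[|R|\|x\|]\le Cc.$$

Hence $\|\partial_s\Psi\|\le Cd^{-1/2}$. Moving $s$ by at most $d^{-1-\iota/2}$ changes $\Psi$ by $O(d^{-3/2-\iota/2})=o(\rho)$. ∎

### 2.3 The Learning Guarantee

**Theorem 2.** *For all $S$, $B$, $\iota\in(0,1/2]$ and $\varepsilon>0$, there is $d_0$ with the following property. For every $d\ge d_0$ and every distribution satisfying Assumption 1, Algorithm 1 returns $\hat h$ with $\mathcal R(\hat h)\le\varepsilon$ with probability at least $1-\varepsilon$.*

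*Proof.* Suppose not. Then there is a sequence $d\to\infty$ of distributions on which the failure probability exceeds $\varepsilon$. Their reduced networks $g_d:\mathbb R^r\to\mathbb R$ have parameters in a compact set. Pass to a subsequence along which the parameters converge to those of a network $g$. By dominated convergence, $g_d\to g$ in Gaussian $L^2$, and $T_{g_d}\to T_g$ for each $\lambda$.

By Theorem 1, $T_g$ has range $U_g$ for almost every $\lambda\in[2,3]$. It suffices to show that the failure probability tends to zero given any such $\lambda$. Bounded convergence then yields a contradiction.

*Step 1: finitely many neurons suffice.* The function $g$ depends only on the projection of $z$ onto $U_g$. We claim that the constants and the functions $(v\cdot z-1)_+$, $v\in U_g$, span a dense subspace of Gaussian $L^2(U_g)$.

Scaling and taking limits produce $(v\cdot z-b)_+$ for all $b\ge0$, and hence all linear functions. The identity $(t+b)_+=(-t-b)_++t+b$ produces the remaining biases. Suppose that a function is orthogonal to all of these, and consider its product with the Gaussian measure. Differentiating twice in $b$ shows that every one-dimensional projection of this signed measure vanishes. So its Fourier transform vanishes, which proves the claim.

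We can therefore fix $v_1,\dots,v_J\in U_g$ and $\alpha_0,\dots,\alpha_J$, independent of $d$, such that

$$\mathbb E\Big(g(z)-\alpha_0-\sum_{i=1}^J\alpha_i(v_i\cdot z-1)_+\Big)^2\le\varepsilon/16.\tag{11}$$

Choose $\varepsilon'>0$ with $2\varepsilon'\sum_{i\ge1}|\alpha_i|\le\sqrt\varepsilon/4$.

*Step 2: the initialization contains these neurons.* Write $v_i=T_gp_i$. The vector $\sqrt d\,\Theta^\top u_j$ converges in law to $\mathcal N(0,I_r)$. It thus falls in any fixed ball around $p_i$ with probability bounded away from zero. By Lemma 4 and the independence of $s_j$ and $u_j$, the event

$$\|\Psi(u_j,s_j)/\rho-\Theta v_i\|\le\varepsilon'\tag{12}$$

has probability $\Omega(d^{-1-\iota/2})$. There are $m\ge d^{1+\iota}$ independent neurons. With probability $1-o(1)$, each $i\le J$ therefore has an index $j_i$ satisfying (12). Condition on such an initialization.

*Step 3: the averaged weights are close to $\Psi$.* Consider one worker with samples $(x_1,y_1)$ and $(x_2,y_2)$. Let $w_j^1$ and $w_j^2$ be its iterates under (6). Since $md^{-6}\le d^{-4}$, the values of $h_0$ in its two steps satisfy

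$$|h_0(x_1)|\le d^{-4}\|x_1\|,\qquad|h_0(x_2)|\le d^{-4}\|x_2\|\max_j\|w_j^1\|.\tag{13}$$

Moreover,

$$\max_j\|w_j^1\|\le\kappa+(dc^3)^{-1/2}\big(|c+y_1|+d^{-4}\|x_1\|\big)\|x_1\|.\tag{14}$$

The right side of (14) has bounded moments of every fixed order. It follows that $\mathbb E\|w_j^2\|^2\le C$.

Dropping $h_0$ changes $w_j^1$ by at most $d^{-4}\|x_1\|^2$. Given the first sample, the mean of $w_j^2$ is

$$-\kappa w_j^1+\eta_jG(w_j^1)+O\big(d^{-3}\max_i\|w_i^1\|\big).$$

Since $G$ is $Cc$-Lipschitz and $\eta_jc\le1$, we get $\|\mathbb Ew_j^2-\Psi(u_j,s_j)\|\le Cd^{-3}$. The workers are independent, so

$$\mathbb E\|\bar w_j-\Psi(u_j,s_j)\|^2\le C/N+Cd^{-6}=o(\rho^2).\tag{15}$$

Hence, with probability $1-o(1)$, we have $\|\bar w_{j_i}/\rho-\Theta v_i\|\le2\varepsilon'$ for all $i\le J$.

*Step 4: the output layer.* On this event, put

$$h^\circ(x)=\alpha_0+\sum_i\alpha_i(\bar w_{j_i}\cdot x/\rho-1)_+.$$

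By (11), the choice of $\varepsilon'$ and the convergence $g_d\to g$, we have $\mathcal R(h^\circ)\le\varepsilon/4+o(1)$. Also $h^\circ=a^\circ\cdot\Phi$ with $\|a^\circ\|$ bounded independently of $d$. So $a^\circ$ is feasible for large $d$.

Every coordinate of $\Phi$ has fourth moment at most 3. The empirical means of $\Phi\Phi^\top$ and $y\Phi$ therefore have total mean squared error at most $Cm^2/N\le Cd^{-1/2}$. With probability $1-o(1)$, the empirical loss thus equals $\mathcal R(a\cdot\Phi)$, up to a term independent of $a$ and an error $o(1)$, uniformly over $\|a\|\le\log d$. Consequently $\mathcal R(\hat h)\le\mathcal R(h^\circ)+o(1)<\varepsilon$. ∎

When $d<d_0$, the workers can append independent Gaussian coordinates to their inputs. This gives a guarantee in every dimension.

**Corollary 1.** *Under Assumption 1, Algorithm 1 with padded inputs reaches excess risk $\varepsilon$ with probability $1-\varepsilon$ from $C(S,B,\iota,\varepsilon)\,d^{3+\iota}$ samples. It uses one communication round for the first layer and one for the output layer.*

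**Remark 2.** The constant comes from compactness and is not explicit. The sample bound is also larger than the near-linear bounds of the specialized algorithms of Chen, Klivans and Meka (2021) and Damian, Lee and Bruna (2025).

Two consequences of Theorems 1 and 2 are worth noting.

- **A fixed exponent:** The size and depth of the target affect only the constant in Corollary 1. Targets whose correlations with all low-degree polynomials vanish are included.
- **No adaptivity:** The features are obtained without ever conditioning on previously found directions. For comparison, Damian, Lee and Soltanolkotabi (2022) learn features in one step by assuming that $\mathbb E[g(z)(zz^\top-I)]=M_g'(0)$ has range $U_g$. That assumption can fail. Theorem 1 shows that its analogue at a generic $\lambda$ always holds for ReLU networks.

## 3 Extensions

### 3.1 Finite-Precision Communication

In exact arithmetic, mini-batch SGD on a specially designed network can simulate any learning algorithm (Abbe et al. 2021). A lower bound for all architectures must therefore limit precision. We impose the same limit on both methods.

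Let $\delta=d^{-3/2-\iota/4}$ and $q=\lceil\log d\rceil$. Whenever the server averages $N$ independent copies of a scalar $X$, an adversary may add an error of size at most $\delta\|X\|_{L^q}$. Independence and norms are conditional on the past, and the adversary does not see future samples. This models keeping $O(\log d)$ bits relative to the range of the summands.

A *gradient averaging method* may use any model $h(\theta;x)$. In each round it chooses $\theta$ by any rule based on earlier replies. It then receives the average of the squared-loss gradients at $N=\lceil d^{3+\iota}\rceil$ fresh samples. This covers momentum, weight decay and adaptive learning rates computed from the averaged gradients.

**Theorem 3.** *In this precision model, the following hold.*

1. *Theorem 2 remains true against every adversary.*
2. *For every $k$, there is a nonzero one-hidden-layer ReLU network $g:\mathbb R\to[-1,1]$ with the following property. Let $y=g(\omega\cdot x)+\zeta$, where $\omega$ is a uniformly random unit vector and $\zeta$ is a uniform sign. For every gradient averaging method with at most $d^k$ parameters and $d^k$ rounds, some adversary forces $\mathcal R(\hat h)\ge\mathcal R(0)-o(1)$ with probability $1-o(1)$.*

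*Proof.* See the Supplement. ∎

Part 2 adapts the standard correlational query argument (Goel et al. 2020; Diakonikolas et al. 2020; Abbe et al. 2021). It shows that, for these workers and this precision, the second local step cannot be replaced by any fixed polynomial number of gradient averaging rounds. We make no claim about mini-batch SGD in exact arithmetic. Barzilai and Shamir (2026) study exact single-sample SGD.

### 3.2 Workers with Different Targets

The positivity of $A$ in (5) also prevents different workers from canceling each other's information.

**Theorem 4.** *Suppose that the workers form at most $S$ groups, each of size at least $N/S$. Each group satisfies Assumption 1 with its own target, and all groups have the same noise law. Run Steps 1–4 of Algorithm 1 unchanged, and run Step 5 separately in each group. For $d\ge d_0(S,B,\iota,\varepsilon)$, with probability at least $1-\varepsilon$, every group reaches excess risk at most $\varepsilon$ for its own target.*

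*Proof.* See the Supplement. ∎

For example, half of the workers may hold $g^\star$ and half $-g^\star$. The pooled regression function is then zero, yet the averaged first layer serves both groups.

## 4 Conclusion

For Gaussian inputs, two local SGD steps and one averaging produce features that suffice to learn every ReLU network of bounded size and weights. Under adversarial rounding at the same precision, gradient averaging cannot match this in any fixed polynomial number of rounds. The source of the advantage is the deviation of the local models from their average, which convergence analyses bound as an error.

The result needs layer-wise training, strong weight decay, small initial output weights and about $d^3$ workers, so it does not describe ordinary training practice. Explicit constants, fewer workers and non-Gaussian inputs remain open.

## Supplement

### Proof of Theorem 3

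**Part 1.** By (6), (13), (14) and Hölder's inequality, each coordinate of $w_j^2$ has $L^q$ norm at most $d^{-1/2}(\log d)^C$. The adversary therefore moves each $\bar w_j$ by at most $\delta(\log d)^C=o(\rho)$. So the left side of (15) remains $o(\rho^2)$.

Each entry of $\Phi\Phi^\top$ and $y\Phi$ has $L^q$ norm at most $(\log d)^C$. The errors added in Step 5 of the algorithm thus have total Euclidean norm at most

$$Cm\delta(\log d)^C\le d^{-1/8+o(1)}.$$

This changes the empirical loss by $o(1)$ on the ball $\|a\|\le\log d$. The rest of the proof of Theorem 2 is unchanged.

**Part 2.** We may assume that $k$ is an integer. Put $n=4k+10$, and take $n+1$ piecewise linear hat functions with disjoint supports. Some nonzero combination $g$ of them is orthogonal, under the Gaussian measure, to all polynomials of degree below $n$. Scale it so that $|g|\le1$, and write $g_\omega(x)=g(\omega\cdot x)$.

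The Hermite expansion gives $|\langle g_\omega,g_{\omega'}\rangle|\le|\omega\cdot\omega'|^n$. Bounding the operator norm of $\mathbb E_\omega[g_\omega\otimes g_\omega]$ by its Hilbert–Schmidt norm, we obtain, for every $f\in L^2$,

$$\mathbb E_\omega\langle g_\omega,f\rangle^2\le\|f\|_2^2\,\big(\mathbb E|\omega\cdot\omega'|^{2n}\big)^{1/2}\le C_k\,d^{-n/2}\|f\|_2^2.\tag{16}$$

Consider the *null run*, in which every reply is the averaged gradient with all labels replaced by zero. This run is independent of $\omega$. Fix one of its rounds and one parameter, and let $f(x)$ be the corresponding partial derivative of $h$. The null reply differs from the true average by $N^{-1}\sum_iy_if(x_i)$.

Since $\zeta$ is an independent sign, $\|(h-y)f\|_q\ge\|f\|_q$. The null reply is therefore permitted whenever

$$\Big|\frac1N\sum_iy_if(x_i)\Big|\le\delta\|f\|_q.\tag{17}$$

We may assume $0<\|f\|_q<\infty$. Given $\omega$ and the past, the average in (17) has mean $\langle g_\omega,f\rangle$. By (16), this mean exceeds $\delta\|f\|_q/2$ in absolute value with probability at most

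$$C_k\,d^{-n/2}\delta^{-2}\le C_k\,d^{-2k-1}.$$

By the Marcinkiewicz–Zygmund inequality and $|y|\le2$, the centered average has $L^q$ norm at most $C\sqrt{q/N}\,\|f\|_q$. By Markov's inequality, it exceeds $\delta\|f\|_q/2$ in absolute value with probability at most $(C\sqrt q\,d^{-\iota/4})^q$. This decays faster than any power of $d$.

A union bound over at most $d^{2k}$ pairs of rounds and parameters shows that (17) always holds with probability $1-o(1)$. Let the adversary give the null reply whenever it is permitted. Then the output equals that of the null run with probability $1-o(1)$.

The null output $\hat h$ is independent of $\omega$. If $0<\|\hat h\|_2<\infty$, then

$$\mathcal R(\hat h)\ge\|g_\omega\|_2^2-\big\langle g_\omega,\hat h/\|\hat h\|_2\big\rangle^2,$$

and the last term is $o(1)$ in probability by (16). In the other cases $\mathcal R(\hat h)\ge\mathcal R(0)$ holds directly. ∎

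### Proof of Theorem 4

Choose $\Theta$ to span the input weights of all targets, with $r=S(S+1)$. Let $\pi_l\ge1/S$ be the fraction of workers in group $l$. Let $g_l$, $y_l$ and $\Psi_l$ be its reduced network, label and mean (7).

Lemmas 2 and 3 apply to each group. Averaging their conclusions shows that $\sum_l\pi_l\Psi_l$ satisfies Lemma 3 with the matrix $\sum_l\pi_l\mathbb E[e^{\lambda y_l}xx^\top]$. Because the noise law is common, the proof of Lemma 4 applies with $Z=\sum_l\pi_l\mathbb Ee^{\lambda y_l}$ and with $T_g$ replaced by

$$T=\frac{\Gamma(1)}{\sqrt\lambda}\cdot\frac{\sum_l\pi_lM_{g_l}(\lambda)}{\sum_l\pi_l\,\mathbb Ee^{\lambda g_l}}.$$

Argue by contradiction as in Theorem 2. Pass to a subsequence on which the number of groups is constant and all fractions and networks converge. Denote the limits again by $\pi_l$ and $g_l$, and let $U=\sum_lU_{g_l}$. By (5),

$$\sum_l\pi_lM_{g_l}=(2\pi)^{-r/2}\lambda\Big(\lambda\sum_l\pi_lA_l+\sum_l\pi_lD_l\Big).$$

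The range of this matrix lies in $U$. Both sums in parentheses have entries in $\mathcal V$, and $\sum_l\pi_lA_l$ is positive definite on $U$. The determinant argument of Theorem 1 therefore shows that the limiting $T$ has range $U$ for almost every $\lambda$.

Apply Step 1 of the proof of Theorem 2 to each $g_l$. This gives finitely many vectors in $U$, and Step 2 finds a neuron for each of them. The workers are independent, so (15) holds with $\sum_l\pi_l\Psi_l$ in place of $\Psi$. Finally, Step 4 applies within each group, which has at least $N/S$ samples. ∎
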